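# Distributed Safe Arrival of Small Robots in Strong Unknown Winds: Sharp Threshold and Worst-case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robots of bounded airspeed that must reach goal regions in an unknown wind, which may be far faster than they are. The workspace is smooth and bounded. The wind is $\ell$-Lipschitz, is tangent to the obstacles, has divergence at least $-\theta$, and does not react to the robots. We show that the problem is governed by a number $\lambda$, the airspeed times a Cheeger constant of the workspace and the goal. For $\theta<\lambda$ and a fixed list of goals, we give a distributed randomized algorithm for any number of sufficiently small, initially separated robots, which are retrieved on arrival. Collisions never occur, and each robot arrives at an exponential rate arbitrarily close to $\lambda-\theta$. The algorithm never estimates the wind. Accurate local estimates extend it to robots of radius of order $1/\ell$, the optimal order. The threshold and the rate are sharp for large $\ell$. If $\theta>\lambda$, a known steady wind can trap a robot forever. If $\theta\le\lambda$, no policy beats the rate $\lambda-\theta$ over time-varying winds, even if it observes the entire past wind field.

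## I. Introduction

Balloons, ocean drifters and small boats often work in flows faster than themselves. Such a robot cannot stop or retrace its path, and it seldom knows the flow in advance. A fleet of them must still avoid collisions and complete its mission.

Robust and learning-based controllers usually describe a disturbance by its magnitude. Paper [2] learns a bound by Gaussian process regression (GPR) and computes a safe set from a differential game. Paper [3] obtains safety and near-optimal performance for a single system by exploring from a known safe set. A bound on magnitude is of little use once it exceeds the airspeed, because it allows the disturbance to cancel every command.

For multi-robot systems, Yuan and Zhu [1] ask for distributed policies that bring every robot safely to its goal under unknown disturbances. Their dSLAP algorithm combines GPR, set-valued reachability and prioritized planning, and needs no backup policy. They test it on constant-speed boats in winds up to the boats' speed. Their theorems give safety with high probability. The all-time guarantee requires the prior uncertainty over a time step, and the motion over an iteration, to fit within the finest grid spacing. Arrival is studied by simulation. Paper [4] treats fleets in strong ocean currents. It proves safety when the currents differ little across the fleet, and also evaluates arrival empirically.

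Incompressibility is known to make arrival possible for one weak swimmer. Burago, Ivanov and Novikov [5], [6] prove that every point is reachable in a bounded incompressible current with small mean drift, and [7] determines when a steady current shortens all long trips. The controls in these results depend on the whole current. Paper [8] studies exit times of uncontrolled diffusions over all incompressible drifts. Navigation from local measurements is studied by reinforcement learning in [9].

**Contribution statement.** We determine when safe arrival can be guaranteed, and how fast, for velocity-controlled robots and constant-speed boats in winds tangent to the obstacles.

- We propose dSAVE, **d**istributed **S**afe **A**rrival by **V**olume **E**xpansion. Suppose the compression $\theta$ of the wind is below a constant $\lambda$ determined by the map and the airspeed. Then dSAVE avoids all collisions and achieves the arrival rate $\lambda-\theta-\varepsilon$. The robots must have radius at most of order $\ell^{-3}$. They may fill a volume fraction independent of $\ell$, and the onboard work is independent of their number.
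- With accurate local estimates of the past wind, and coordination within clusters, the same guarantees hold for radius of order $\ell^{-1}$. This order is optimal.
- For large $\ell$, no policy improves the threshold $\lambda$. No amount of learning improves the worst-case rate $\lambda-\theta$ over time-varying winds.

**Distinction statement.** Compared with [1], we prove arrival, safety on every sample path, and matching impossibility results, for a narrower class of dynamics. Compared with [5]–[7], the wind is unknown and there are obstacles and many robots.

Several ingredients are borrowed. Positive divergence as a certificate of convergence is Rantzer's idea [10]. Lemma IV.1 is a smooth version of Strang's max-flow min-cut theorem [11]. The flux balance behind the threshold appears in [5]. Replacing a flow by transitions or permutations of cubes goes back to Ulam and to Lax [12], and realizing such permutations by incompressible flows to Shnirelman [13]. We also use the assignment rule of [14] and a form of velocity obstacles [15].

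*Notations.* Superscript $[i]$ marks the variables of robot $i$ and is dropped when there is no ambiguity. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the volume of a set.

## II. Problem Formulation

*Mobile multi-robot system.* The free space $\mathcal X\subset\mathbb R^d$, $d\ge2$, is bounded, open and connected, with $C^\infty$ boundary. Let $D$ be its diameter and $r(x)\triangleq\operatorname{dist}(x,\partial\mathcal X)$. Fix $r_0>0$ such that $r$ is smooth on the collar $\{r\le r_0\}$. Robots $i=1,\dots,n$ are balls of radius $\zeta>0$ whose centers obey

$$\dot x^{[i]}=u^{[i]}+g(t,x^{[i]})+e^{[i]},\qquad |u^{[i]}|\le v,\quad |e^{[i]}|\le\ell\zeta. \tag{1}$$

Here $g$ is the wind. The error $e^{[i]}$ accounts for the variation of the wind over the body, and may depend arbitrarily on the past.

**Assumption II.1.** The wind is independent of the robots' random numbers. Both $g$ and $D_xg$ are continuous on $[0,\infty)\times\bar{\mathcal X}$, apart from jumps at isolated times. Moreover:

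- **(A1)** *(Lipschitz continuity).* $|g(t,x)-g(t,x')|\le\ell|x-x'|$.
- **(A2)** *(Impermeable obstacles).* $g$ is tangent to $\partial\mathcal X$.
- **(A3)** *(Bounded compression).* $\operatorname{div}g\ge-\theta$, where $\theta\ge0$. ∎

We denote this class by $\mathcal W(\ell,\theta)$. Incompressible winds have $\theta=0$. Every direction is normal to $\partial\mathcal X$ somewhere, so (A1) and (A2) give $|g|\le\ell D$. The ratio $\ell D/v$ may be arbitrarily large.

*Motion planning.* The goals $G_1,\dots,G_K$ are nonempty open sets with smooth boundaries and with closures in $\mathcal X$. The robots assigned to $G_q$ form *team* $q$. Robot $i$ of this team is *active* until $T^{[i]}\triangleq\inf\{t:x^{[i]}(t)\in G_q\}$. It is then retrieved, as in the simulations of [1]. The system is *safe* if active robots always satisfy $r(x^{[i]})>\zeta$ and $|x^{[i]}-x^{[j]}|>2\zeta$ for $i\ne j$. Define

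$$\lambda_q\triangleq v\,\inf\Big\{\frac{\operatorname{Per}(A)}{|A|}: A\subset\mathcal X\setminus G_q,\ |A|>0\Big\}, \tag{2}$$

where the perimeter is measured inside $\mathcal X$, so that $\partial\mathcal X$ does not count. The relative isoperimetric inequality gives $\lambda_q>0$.

*Problem statement.* Each robot knows the map, the constants $v,\ell,\zeta$, a common clock and its own position. It can exchange messages with nearby robots. Computation and communication are treated as instantaneous. We seek safe policies under which $\Pr\{T^{[i]}>t\}$ decays as fast as possible for all $g\in\mathcal W(\ell,\theta)$.

## III. Distributed Safe Arrival by Volume Expansion

Each team follows a feedback that expands volume outside its goal faster than the wind can compress it. This drains probability into the goal. It also frees enough room for the team to return periodically to a lattice, which prevents congestion.

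### A. Expanding feedback

Fix $0<\varepsilon<\min_q\lambda_q$. Lemma IV.1 and compactness provide smooth fields $w_q$ on $\bar{\mathcal X}$ and constants $\alpha\in(0,\frac14]$ and $\kappa,\beta>0$ such that

$$\begin{gathered}|w_q|\le(1-2\alpha)v,\qquad w_q\cdot\nabla r\ge2\kappa\ \text{ on }\partial\mathcal X,\\ \operatorname{div}w_q\ge\lambda_q-\varepsilon/3\ \text{ within distance }\beta\text{ of }\bar{\mathcal X}\setminus G_q.\end{gathered} \tag{3}$$

These fields are chosen offline and do not depend on the wind. Let $L_0$ bound their Lipschitz constants and all the $\lambda_q$, and put $L\triangleq\ell+L_0$.

### B. Discretization

Let $m\triangleq Km_d$, where $m_d$ is the dimensional constant of Lemma IV.5. Set

$$\Lambda\triangleq4dm/\alpha,\quad s\triangleq6\Lambda\zeta,\quad\Delta\triangleq\Lambda s,\quad\rho\triangleq24\Delta,\quad\delta\triangleq\Delta/v.$$

Time is divided into *slots* of length $\delta$. Iteration $k$ starts at $t_k\triangleq k\xi$, where $\xi\in[\frac1{4L},\frac1{2L}]$ is a multiple of $\delta$. Space is tiled by half-open cubes of side $\rho$, called *blocks*, whose centers are *sites*. The blocks are grouped into cubic *cells* of side $M\rho$, where $M\triangleq\lceil12d^2/(\varepsilon\xi)\rceil$.

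Each robot stores an *offset* $o$, with $|o|\le\alpha\Delta$ and $o(0)=0$. Its *reference* is $z\triangleq x-o$. Every iteration $k\ge1$ opens with a *regrouping* phase of length $\tau$. All other time, including iteration $0$, is spent *cruising*.

**Algorithm 1 (dSAVE, for an active robot of team $q$).**

1. At each $t_k$, $k\ge1$, call Regroup to obtain a path $p$ from $z(t_k)$ to a site, traversed in time $\tau$.
2. Use the command $\hat u=\dot p$ while regrouping and $\hat u=w_q(z)$ while cruising.
3. At the start of each slot, call ICA to obtain a new offset $o'$. Move $o$ linearly to $o'$ during the slot.
4. Apply $u=\hat u+\dot o$.

The paths below have speed at most $v/2$, and $|\dot o|\le2\alpha v$. Hence $|u|\le v$.

### C. Regrouping

Each team regroups separately, using one of two versions.

*Without learning* ($\tau\triangleq96dM\delta$). The references in each cell are matched to distinct sites of that cell, minimizing the sum of squared distances. One robot of the cell draws a uniform element of $(\mathbb Z/M\mathbb Z)^d$ and announces it to the others. Each path has two straight stages, traversed at constant speed in time $\tau/2$ each. The first leads to the matched site. The second leads to the cyclic shift of that site within the cell by the announced element.

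*With learning* ($\tau\triangleq144d\delta$). This version uses estimates of the past wind near each robot, obtained by GPR or any other method.

**Assumption III.1** *(Local learning).* At time $t_{k+1}$, $k\ge1$, each active robot $i$ has an estimate $\mu^{[i]}$, piecewise continuous in $t$ and Lipschitz in $x$. It satisfies $|\mu^{[i]}(t,x)-g(t,x)|\le\varepsilon\rho/(12d)$ whenever $t\in[t_k,t_{k+1}]$ and $|x-x^{[i]}(t)|\le10\sqrt d\rho$. ∎

At $t_1$, each robot takes the site of the block containing its reference. At $t_{k+1}$, $k\ge1$, let $B_i$ be the block whose site robot $i$ took at $t_k$. Let $\hat\Phi_i$ be the flow map over iteration $k$ of the field that equals $\mu^{[i]}$ while regrouping and $\mu^{[i]}+w_q$ while cruising. Put

$$\pi(i,B')\triangleq\rho^{-d}\,|B_i\cap\hat\Phi_i^{-1}(B')|.$$

The rows of $\pi$ sum to one, and we will show that its columns sum to at most one. By the Birkhoff–von Neumann theorem, there is a random injection from robots to blocks with marginals $\pi$. It is sampled separately in each connected component of the support of $\pi$. Each path runs at constant velocity to the site of the sampled block.

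### D. Inter-robot collision avoidance

Procedure ICA involves all teams. Two robots are *neighbors* in a slot if they start it at distance at most $4\Delta$. The priority of a robot consists of the coordinates modulo $3$ of the block containing its reference, followed by the rank of its index among the robots with references in that block.

Robots choose in order of priority. Let $N^{[i]}\triangleq\delta\hat u^{[i]}+o'^{[i]}-o^{[i]}$, with $\hat u^{[i]}$ and $o^{[i]}$ evaluated at the start of the slot. Robot $i$ picks the lexicographically first $o'^{[i]}$ of norm at most $\alpha\Delta$ such that, for every neighbor $j$ that has already chosen,

$$\text{the component of }N^{[i]}-N^{[j]}\text{ orthogonal to }x^{[i]}-x^{[j]}\text{ has length at least }2s. \tag{4}$$

### E. Performance guarantees

The positive constants $c,C$ below depend only on $\mathcal X$, the goals, $v$ and $\varepsilon$. In particular, they do not depend on $n,\ell,\theta$ or $\zeta$.

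**Theorem III.2** *(Safe arrival without learning).* Suppose Assumption II.1 holds with $\theta<\min_q\lambda_q-\varepsilon$, and $\zeta\le c(1+\ell)^{-3}$. Let any number of robots start at distance at least $C\zeta$ from each other and from $\partial\mathcal X$. Then dSAVE without learning has the following properties.

(i) The system is safe for all time, for every outcome of the random choices.

(ii) Every robot $i$ of team $q$ satisfies
$$\Pr\{T^{[i]}>t\}\le|\mathcal X|\,\zeta^{-d}\,e^{-(\lambda_q-\theta-\varepsilon)t},\qquad t\ge0.$$

(iii) Each slot needs at most $C$ rounds of messages. In them a robot communicates with at most $C(1+\ell)^d$ others, all within distance $C(1+\ell)\zeta$. ∎

**Theorem III.3** *(Safe arrival with local learning).* Replace the size condition of Theorem III.2 by $\zeta\le c(1+\ell)^{-1}$, and add Assumption III.1. Then dSAVE with learning satisfies (i) and (ii). ∎

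Both theorems are proved in Section IV-D. In the next theorem the error in (1) is zero. Its first two parts concern a single point robot in $\bar{\mathcal X}$, with goal $G$ and constant $\lambda$ from (2).

**Theorem III.4** *(Fundamental limits).*

(i) If $\theta>\lambda$, there are a finite $\ell$, a smooth steady wind in $\mathcal W(\ell,\theta)$, and a nonempty open set of initial states from which no control reaches $G$.

(ii) If $0\le\theta\le\lambda$ and $\varepsilon\in(0,1)$, there are a finite $\ell$, a random wind with values in $\mathcal W(\ell,\theta)$, and a nonempty open set of initial states from which
$$\Pr\{T>t\}\ge(1-\varepsilon)\,e^{-(\lambda-\theta+\varepsilon)t},\qquad t\ge0.$$
This holds for every randomized policy, even one that knows the law of the wind and observes the whole field up to the current time.

(iii) For each $C_1>2$ there are $C_2,\zeta_0>0$ with the following property. If $C_2v/\ell\le\zeta\le\zeta_0$, some steady wind in $\mathcal W(\ell,0)$ forces two robots that start $C_1\zeta$ apart to collide under all controls. ∎

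The proof is in Section IV-E.

### F. Discussion

*(Role of learning).* Theorems III.2 and III.4(ii) identify $\lambda-\theta$ as the best rate that can be guaranteed for small robots for all $\ell$. A robot that ignores the wind approaches this rate, and one that knows the entire past cannot exceed it. In dSAVE, learning serves only to admit larger robots. By a union bound, the whole fleet arrives with probability at least $1-\eta$ by time $\ln(n|\mathcal X|\zeta^{-d}/\eta)/(\min_q\lambda_q-\theta-\varepsilon)$.

*(Boats that cannot stop).* The boats simulated in [1] obey $\dot X=v(\cos\vartheta,\sin\vartheta)+g(t,X)$ with a bounded turning rate. Allow any turning rate $|\dot\vartheta|\le v/R$. Given a command $|u|\le v$, let $\dot Y=v(\cos\vartheta,\sin\vartheta)-u$ and $Y(0)=0$.

When $|Y|\ge4R$, the direction of $-Y$ turns at rate at most $v/(2R)$. The boat can therefore align with it within time $2\pi R/v$, during which $|Y|$ grows by at most $4\pi R$. While the boat stays aligned, $|Y|$ does not increase. Thus it can maintain $|Y|\le17R$. The point $x=X-Y$ then obeys (1), with $\zeta$ equal to the hull radius plus $17R$. Theorems III.2, III.3 and III.4(i),(ii) hence apply to these boats.

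*(Strength and weakness).* The guarantees need no backup policy, forecast or statistical model of the wind. However, the constants are very conservative and depend on the number $K$ of distinct goals. With learning, the sampling step may couple a large cluster of robots. The wind of Theorem III.4(ii) varies in time, so learning may still improve the rate in steady winds.

## IV. Proof

The proofs proceed as follows.

1. Section IV-A constructs the feedback by convex duality.
2. Section IV-B shows that the references avoid obstacles and follow a flow determined by the wind.
3. Section IV-C converts volume expansion into a bound on transitions between blocks.
4. Section IV-D proves safety and arrival.
5. Section IV-E builds the worst-case winds from a nearly optimal set in (2).

We use the compactness, approximation, Gauss–Green and coarea theorems for functions of bounded variation [16, Ch. 3].

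### A. Existence of the expanding feedback

**Lemma IV.1.** For every $\lambda'<\lambda_q$ there is a smooth field $w$ on $\bar{\mathcal X}$ with $|w|<v$, with $w\cdot\nabla r>0$ on $\partial\mathcal X$, and with $\operatorname{div}w>\lambda'$ on $\bar{\mathcal X}\setminus G_q$.

**Proof:** Let $\mathcal F$ be the convex set of smooth fields with $|w|\le v$ that vanish on $\partial\mathcal X$. The probability measures $\nu$ on $\bar{\mathcal X}\setminus G_q$ form a weakly compact convex set. The minimax theorem [17], for a separately continuous bilinear function with one compact factor, gives

$$\sup_{w\in\mathcal F}\ \min_{\bar{\mathcal X}\setminus G_q}\operatorname{div}w=\inf_\nu I(\nu),\qquad I(\nu)\triangleq\sup_{w\in\mathcal F}\int\operatorname{div}w\,d\nu.$$

Suppose $I(\nu)<\infty$. Testing with compactly supported fields shows that the distributional gradient of $\nu$ in $\mathcal X$ is a finite measure. So the restriction of $\nu$ to $\mathcal X$ has a density $f\in BV(\mathcal X)$, and $v|Df|(\mathcal X)\le I(\nu)$.

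Take a smooth $\chi:[0,\infty)\to[0,1]$ supported in $[0,1]$, with $\chi(0)=0$ and $\chi'(0)=1$. For small $a>0$, the field $v\chi(r/a)\nabla r$ belongs to $\mathcal F$ and has divergence $v/a$ on $\partial\mathcal X$. The Gauss–Green formula gives

$$I(\nu)\ge(v/a)\,\nu(\partial\mathcal X)-v|Df|(\mathcal X).$$

Letting $a\to0$ shows that $\nu(\partial\mathcal X)=0$, so $\int f=1$. Since $f=0$ on $G_q$, the coarea formula and (2) yield

$$I(\nu)\ge v\int_0^\infty\operatorname{Per}(\{f>a\})\,da\ge\lambda_q\int_0^\infty|\{f>a\}|\,da=\lambda_q.$$

Hence some $w_0\in\mathcal F$ has divergence above $\lambda'$ on $\bar{\mathcal X}\setminus G_q$. Choose a smooth $\tilde w$ with $|\tilde w|\le v$ and $\tilde w=v\nabla r$ on $\partial\mathcal X$. For small $a>0$, the field $(1-2a)w_0+a\tilde w$ is as required. ∎

### B. Motion of the references

Let $\sigma\triangleq\min\{r_0,\beta,\kappa/(8L)\}$. The size conditions are used to ensure $\delta\le1/(4L)$ and

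$$v\tau\le\frac\sigma8,\quad \ell v\tau^2\le\frac\Delta8,\quad L_0\tau\le\frac{\varepsilon\xi}3,\quad\big[9\ell v+2L_0(\ell D+2v)\big]\delta^2<\zeta. \tag{5}$$

These hold once $L\zeta$, $L\tau$ and $L\tau^2/\zeta$ are small enough. We have $\tau=O(L\zeta)$ without learning and $\tau=O(\zeta)$ with learning. So the hypotheses of either theorem imply (5) for small $c$. Since $v\tau\ge4d\rho$ and $\kappa\le v/2$, (5) also gives

$$d\rho\le\sigma/32,\qquad\tau\le\xi/2,\qquad\ell\tau\le1/4,\qquad\ell\Delta\le\kappa/9.$$

We choose $C$ so that the initial distances are at least $3\sqrt d\rho$.

Lemmas IV.2–IV.6 form one induction over slots. Each is applied up to a time before which all calls of Regroup and ICA have succeeded, and Lemmas IV.4 and IV.6 show that the next calls succeed. All robots mentioned are active. By (1) and (A1), every reference satisfies

$$\dot z=\hat u+g(t,z)+e',\qquad|e'|\le\ell(\alpha\Delta+\zeta)\le\ell\Delta. \tag{6}$$

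**Lemma IV.2.** We have $r(x(t))>\zeta$ for all $t$. Moreover, $r(z(t_k))\ge\sigma$ for $k\ge1$, and $r(z(t))\ge3\sigma/4$ for $t\ge t_1$.

**Proof:** In the collar, $\nabla r$ has the same value as at the nearest boundary point. Hence $g\cdot\nabla r\ge-\ell r$ and $w_q\cdot\nabla r\ge2\kappa-L_0r$. Whenever $r(z)\le\sigma$, its time derivative is therefore at least $2\kappa-L\sigma-\ell\Delta\ge\kappa$ while cruising, and at least $-2v$ while regrouping.

A cruise lasts at least $1/(8L)$, so it ends with $r(z)\ge\sigma$. A regrouping then takes $r(z)$ at most $2v\tau\le\sigma/4$ below $\sigma$. In particular $r(z)\ge\rho$ at all times, while $|x-z|\le\Delta/4$. ∎

Fix a team $q$ and an iteration $k$. Let $\Phi_t$, $t\in[t_k,t_{k+1}]$, be the flow from time $t_k$ of the field that equals $g$ while regrouping and $g+w_q$ while cruising. Write $\Phi\triangleq\Phi_{t_{k+1}}$. These maps send $\mathcal X$ into itself and do not depend on the random choices. Since $e^{L\xi}<2$, they distort distances by a factor between $1/2$ and $2$.

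Extend each path $p$ by its final value during the cruise. In iteration $0$, put $p\equiv z(0)$. By Lemma IV.2 and (5), the paths and their final blocks lie in $\mathcal X$.

**Lemma IV.3.** Throughout each iteration, $|z(t)-\Phi_t(p(t))|\le3\Delta$.

**Proof:** Call this distance $E(t)$, so that $E(t_k)=0$. While regrouping, $\|D\Phi_t-\mathrm{Id}\|\le e^{\ell\tau}-1\le2\ell\tau$, and

$$\tfrac{d}{dt}\Phi_t(p)=g(t,\Phi_t(p))+D\Phi_t\,\dot p.$$

Comparison with (6) gives $\dot E\le\ell E+2\ell\tau v+\ell\Delta$. By Gronwall's inequality and (5), $E\le2\tau(2\ell\tau v+\ell\Delta)\le\Delta$. While cruising, $\dot E\le LE+\ell\Delta$, so $E\le e^{1/2}(\Delta+\Delta/2)<3\Delta$. ∎

### C. Volume expansion and regrouping

Put $\gamma\triangleq\lambda_q-\theta-\varepsilon>0$.

**Lemma IV.4.** Every call of Regroup succeeds and gives distinct sites to the robots of a team. With learning, every path has length at most $3\sqrt d\rho$. For each $k\ge1$ there are numbers $P_k(B,B')\ge0$, determined by the wind, such that

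$$\sum_BP_k(B,B')\le e^{-\gamma\xi}\quad\text{for every block }B'. \tag{7}$$

A robot of team $q$ that took the site of $B$ at $t_k$, and is active at $t_{k+1}$, takes the site of $B'$ with conditional probability at most $P_k(B,B')$ given the past.

**Proof:** By Lemma IV.3, the references of a team at $t_1$ are at least $\frac32\sqrt d\rho-6\Delta>\sqrt d\rho$ apart. They lie in distinct blocks, so the first call succeeds in both versions.

Consider iteration $k\ge1$. Call a block $B\subset\mathcal X$ *live* if $\Phi_t(B)$ stays within distance $\beta$ of $\bar{\mathcal X}\setminus G_q$ during the cruise. This property depends only on the wind. If a robot took the site of $B$, then Lemma IV.3 gives

$$|\Phi_t(z')-z(t)|\le\sqrt d\rho+3\Delta\qquad\text{for all }z'\in B \tag{8}$$

during the cruise. So $\Phi_t(B)$ is within $2\sqrt d\rho\le\beta$ of the robot. If the robot is active at $t_{k+1}$, then $B$ is live.

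By Liouville's formula, (3) and (5), the Jacobian determinant of $\Phi$ on live blocks is at least

$$\exp\big((\lambda_q-\varepsilon/3)(\xi-\tau)-\theta\xi\big)\ge e^{(\gamma+\varepsilon/3)\xi}.$$

Since $\Phi$ is injective, every measurable set $Z$ satisfies

$$\sum_{B\text{ live}}|B\cap\Phi^{-1}(Z)|\le e^{-(\gamma+\varepsilon/3)\xi}\,|Z|. \tag{9}$$

Set $P_k(B,\cdot)=0$ if $B$ is not live. For live $B$ there are two cases.

*Case 1: without learning.* Let $Q$ be the cell containing $B'$, and $Q^+$ the concentric closed cube of side $(M+4\sqrt d)\rho$. The choice of $M$ gives $|Q^+|\le e^{\varepsilon\xi/3}M^d\rho^d$. Set $P_k(B,B')=M^{-d}$ if $\Phi(B)\subset Q^+$, and $0$ otherwise. By (9), at most $e^{-\gamma\xi}M^d$ live blocks satisfy this inclusion, which proves (7).

By (8), each reference of the team lying in $Q$ at $t_{k+1}$ comes from such a block, and these blocks are distinct. So $Q$ holds at most $M^d$ of them, and the matching exists. The random shift makes each robot's new site uniform in $Q$.

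*Case 2: with learning.* Let $z'\in B_i$. The current path has length at most $3\sqrt d\rho$, so Lemma IV.3 gives $|\Phi_t(z')-x^{[i]}(t)|\le8\sqrt d\rho$ throughout the iteration. As long as the estimated trajectory from $z'$ is within $\rho$ of $\Phi_t(z')$, it lies in $\mathcal X$ and in the region covered by Assumption III.1. Gronwall's inequality then bounds the distance between the two by $\varepsilon\xi\rho/(6d)<\rho$. This bound therefore holds for the whole iteration.

Let $B'^+$ be the closed cube concentric with $B'$ of side $(1+\varepsilon\xi/(3d))\rho$. Set $P_k(B,B')=\rho^{-d}|B\cap\Phi^{-1}(B'^+)|$. Then $\pi(i,B')\le P_k(B_i,B')$, and (9) gives (7). The blocks $B_i$ are distinct, so the columns of $\pi$ sum to at most one and the random injection exists. Finally, if $\pi(i,B')>0$, then by (8) the site of $B'$ is within $\frac32\sqrt d\rho+\rho+3\Delta\le3\sqrt d\rho$ of $z^{[i]}(t_{k+1})$. ∎

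### D. Proof of Theorems III.2 and III.3

References may cross one another. The next lemma shows that they never crowd.

**Lemma IV.5.** There is $m_d$, depending only on $d$, such that at all times each ball of radius $\sqrt d\rho$ contains at most $m_d$ references of each team.

**Proof:** By Lemma IV.3, the corresponding points $p(t)$ lie in a set of diameter $2(2\sqrt d\rho+6\Delta)\le5\sqrt d\rho$. It suffices to count these points. While cruising, they are at least $\rho$ apart. While regrouping with learning, they are within $3\sqrt d\rho$ of distinct sites. In both cases a packing argument applies.

Without learning, each path stays in its cell, and the set meets a number of cells bounded in terms of $d$. Consider one cell. By Lemma IV.3 for the previous iteration, the paths start at least $\rho/2-6\Delta=\rho/4$ apart. For two of them, let $h_0$ and $h_1$ be the differences of their starting points and of their matched sites. Exchanging the two sites cannot lower the cost, so $h_0\cdot h_1\ge0$. For $a\in[0,1]$ we get

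$$|(1-a)h_0+ah_1|^2\ge(1-a)^2|h_0|^2+a^2|h_1|^2\ge\rho^2/32.$$

This gives separation in the first stage. In the second stage, each coordinate of the displacement takes at most two values. The points thus form at most $2^d$ rigidly translating groups, each $\rho$-separated. Packing again completes the proof. ∎

**Lemma IV.6.** Suppose all robots start a slot at least $s$ apart. Then ICA succeeds, the robots stay more than $2\zeta$ apart, and they end the slot at least $s$ apart.

**Proof:** The references of neighbors are less than $\rho$ apart. They lie in equal or adjacent blocks, so neighbors have different priorities. By Lemma IV.5, each robot has at most $m$ neighbors.

For one neighbor, the offsets violating (4) lie within $2s$ of a line, and hence in a slab of width $4s$. Such a slab covers at most a fraction $2ds/(\alpha\Delta)=1/(2m)$ of the ball of radius $\alpha\Delta$. So an admissible offset exists.

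Two robots within distance $7\Delta$ have relative speed at most $2v+9\ell\Delta\le3v$. Hence robots that are not neighbors stay at least $\Delta\ge s$ apart, and neighbors stay within $7\Delta$.

For neighbors $i,j$, let $h$ be their initial relative position and $N\triangleq N^{[i]}-N^{[j]}$. Then $|h|\ge s$ and $|N|\le2\Delta$. For $a\in[0,1]$, condition (4) gives

$$|h+aN|\ge\max\{s-2a\Delta,\ 2as\}\ge3\zeta.$$

Indeed, the first term is at least $s/2$ when $a\le s/(4\Delta)$, and otherwise the second is at least $s^2/(2\Delta)=3\zeta$. Also $|h+N|\ge2s$.

During a slot, each command changes by at most $L_0(\ell D+2v)\delta$. The wind and the errors contribute at most $9\ell\Delta$ to the relative velocity. By the last inequality in (5), the true relative position after time $a\delta$ differs from $h+aN$ by less than $\zeta$. Both distance claims follow. ∎

**Proof of Theorems III.2 and III.3:** Lemmas IV.2 and IV.6 give (i).

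For (ii), fix the wind and a robot of team $q$. Let $f_k(B)$ be the probability that the robot is active at $t_k$ and takes the site of $B$. Lemma IV.4 gives

$$f_{k+1}(B')\le\sum_Bf_k(B)P_k(B,B')\le e^{-\gamma\xi}\max_Bf_k(B).$$

At most $|\mathcal X|\rho^{-d}$ blocks lie in $\mathcal X$, and $f_1\le1$. Therefore

$$\Pr\{T^{[i]}>t_k\}\le|\mathcal X|\rho^{-d}e^{-\gamma(k-1)\xi}.$$

For $t\ge\xi$, take $k=\lfloor t/\xi\rfloor$ and use $e^{2\gamma\xi}\le e\le(\rho/\zeta)^d$. For $t<\xi$, the claimed bound exceeds one.

For Theorem III.2(iii), there are at most $3^dm$ priority levels. Every message stays within a cell or between nearby blocks, so its range is $O(M\rho)=O((1+\ell)\zeta)$. The robots are more than $2\zeta$ apart, which bounds the number within this range. ∎

### E. Proof of Theorem III.4

*Roadmap of the proof:* Lemma IV.7 finds a smooth set $A$ that is nearly optimal in (2). Lemma IV.8 uses the allowed compression to blow air into $A$. Lemma IV.9 shuffles $A$ at random, so that the robot is rarely near the exit.

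**Lemma IV.7.** For every $\lambda'>\lambda$ there is a smooth function $\varphi$ on $\bar{\mathcal X}$ with the following properties. Zero is a regular value of $\varphi$ and of $\varphi|_{\partial\mathcal X}$, and $\varphi<0$ on $\bar G$. The set $A\triangleq\{\varphi>0\}$ is nonempty and connected. On $\Sigma\triangleq\{\varphi=0\}$ we have $|\nabla\varphi|=1$, and the area $S$ of $\Sigma$ satisfies $\lambda\le vS/|A|<\lambda'$.

**Proof:** Choose $A'\subset\mathcal X\setminus G$ with $v\operatorname{Per}(A')<\lambda'|A'|$. Move it for a short time along a compactly supported field that points out of $G$ on $\partial G$. The strict inequality persists, and $A'$ is now at positive distance from $\bar G$.

Approximate its indicator by functions smooth on $\bar{\mathcal X}$, in $L^1$ and with convergence of total variations. Multiply them by a cutoff that equals one near $A'$ and zero near $\bar G$. This yields a smooth $f$, vanishing near $\bar G$, with $v\int|\nabla f|<\lambda'\int\max\{f,0\}$. By the coarea formula and Sard's theorem, some $a>0$ is regular for both $f$ and $f|_{\partial\mathcal X}$ and satisfies

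$$v\operatorname{area}\{f=a\}<\lambda'\,|\{f>a\}|.$$

One of the finitely many components of $\{f\ge a\}$ satisfies the same inequality. Subtract a bump function from $f-a$ to make it negative on the other components. Then multiply by a positive smooth function to normalize the gradient on the zero set. The lower bound on $vS/|A|$ follows from (2). ∎

**Lemma IV.8.** For every $\eta>0$ there is a smooth steady field $b$, tangent to $\partial\mathcal X$, with $\operatorname{div}b\ge-\theta$ and $b\cdot\nabla\varphi\ge\theta|A|/S-\eta$ on $\Sigma$.

**Proof:** The surface $\Sigma$ is transversal to $\partial\mathcal X$. A partition of unity therefore gives a smooth $b_0$, tangent to $\partial\mathcal X$, with $b_0\cdot\nabla\varphi=\theta|A|/S$ on $\Sigma$. On each component of $\mathcal X\setminus\Sigma$, let $f$ be the mean of $\operatorname{div}b_0$ over that component. By the divergence theorem, $f=-\theta$ on $A$, $f\ge0$ elsewhere, and $\int f=0$.

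Approximate $\operatorname{div}b_0-f$ in $L^{2d}$ by a smooth function having compact support and zero mean in each component. Such a function equals $\operatorname{div}b_1$ for a smooth $b_1$ compactly supported in $\mathcal X\setminus\Sigma$. Next approximate $f$ in $L^{2d}$ by a smooth $\tilde f\ge-\theta$ of zero mean, for instance by the Neumann heat flow.

Solve $\operatorname{div}\nabla\psi=\tilde f-\operatorname{div}(b_0-b_1)$ with zero Neumann data. The right side is smooth, has zero mean, and can be made arbitrarily small in $L^{2d}$. The $W^{2,2d}$ estimate and Sobolev embedding then give $|\nabla\psi|\le\eta$. Take $b=b_0-b_1+\nabla\psi$. ∎

Write $A_a\triangleq\{\varphi>a\}$. A *pulse* is a smooth divergence-free field on $[0,1]\times\bar{\mathcal X}$ that is tangent to $\partial\mathcal X$ and vanishes near $\bar G$ and near times $0$ and $1$.

**Lemma IV.9.** For every small $a>0$ and every $\eta>0$, there is a random pulse, taking finitely many values, whose time-one map $\Theta$ satisfies

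$$\Pr\{\Theta(x)\in A_a\}\ge|A_a|/|A|-\eta\qquad\text{for every }x\in\bar A.$$

**Proof:** The pulse permutes small cubes and then slides the boundary. We construct the slide first.

*Part (i): the boundary.* Let $\chi(r)=r$ near zero, with $\chi$ supported in a collar of arbitrarily small volume. Consider the field with components

$$\sum_l\partial_l\big[\chi(r)(\partial_j\varphi\,\partial_lr-\partial_l\varphi\,\partial_jr)\big],\qquad j=1,\dots,d.$$

It is divergence-free by antisymmetry. On $\partial\mathcal X$ it equals the tangential gradient of $\varphi$, which for small $a$ does not vanish where $0\le\varphi\le a$. Its flow map $J$ over a long enough time thus sends $\bar A\cap\partial\mathcal X$ into $A_a$.

The set $E\triangleq J^{-1}(A_a)$ is relatively open in $\bar{\mathcal X}$. It contains $\bar A\cap\partial\mathcal X$ and the part of $A_a$ outside the collar. In particular, $\bar A\setminus E$ is a compact subset of $\mathcal X$.

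*Part (ii): the cubes.* For small $a'>0$, the set $U\triangleq\mathcal X\cap\{\varphi>-a'\}$ is connected and its closure misses $\bar G$. By shrinking $a'$ and the collar, we can choose a compact $Z\subset E\cap U$ with

$$|Z|/|U|\ge|A_a|/|A|-\eta/2.$$

Choose a connected open $U'$, relatively compact in $U$, that contains $Z$ and $\bar A\setminus E$. In any cubic grid of small enough side $\omega$, select the closed cubes meeting $U'$. They lie in $U$ and are connected through faces. Those meeting $Z$ lie in $E$. So at least a fraction $|Z|/|U|$ of the selected cubes lie in $E$.

Fix an integer $n_0\ge2d/\eta$. The *core* of a cube is what remains after removing a margin of width $\omega/(3n_0)$. Translate the grid by $j(\omega/n_0)(1,\dots,1)$, with $j$ uniform in $\{0,\dots,n_0-1\}$. Each coordinate of a given point falls in a margin for at most one $j$. So the point lies in a core with probability at least $1-\eta/2$.

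*Part (iii): the permutation.* The cores of two adjacent cubes can be exchanged by a divergence-free flow supported inside their union. To see this, write the union as $[-\omega,\omega]\times[-\omega/2,\omega/2]^{d-1}$ and let

$$H\triangleq\cos\big(\pi x_1/(2\omega)\big)\cos(\pi x_2/\omega).$$

Where $0<H<1$, the field $(\partial_2H,-\partial_1H,0,\dots,0)$ has closed, centrally symmetric orbits. Half a period sends $(x_1,x_2)$ to $(-x_1,-x_2)$. Multiply the field by a smooth function of $(H,x_3,\dots,x_d)$ that equals the half-period on the cores, and vanishes near $H=1$ and near the boundary of the union. The product is divergence-free, and its time-one map exchanges the cores.

Every permutation of the selected cubes is a product of such exchanges. Apply a uniformly random permutation and then $J$, and reparametrize time to obtain a pulse.

Suppose $x\in\bar A$ lies in a core. If its cube is not selected, then $x\in E$ and the permutation fixes $x$. Otherwise $x$ moves to a uniformly random selected cube, and lands in $E$ with probability at least $|Z|/|U|$. Since $J(E)=A_a$, the lemma follows. ∎

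**Proof of Theorem III.4:** (i) Apply Lemma IV.7 with $\lambda'=\theta$, so that $\theta|A|/S>v$. Lemma IV.8 gives a steady wind with $b\cdot\nabla\varphi>v$ on $\Sigma$. Near $\Sigma$, the value of $\varphi$ then increases under every control. No trajectory leaves $A$.

(ii) Apply Lemma IV.7 with $\lambda'=\lambda+\varepsilon$, and put $V\triangleq v-\theta|A|/S\ge0$. Since $VS/|A|<\lambda-\theta+\varepsilon$, we can fix $\eta\in(0,1)$ with

$$\frac{(S/|A|+\eta)(V+2\eta)}{1-\eta}<\lambda-\theta+\varepsilon. \tag{10}$$

Take $b$ from Lemma IV.8. For small $a$, we have $(b+u)\cdot\nabla\varphi\ge-(V+2\eta)$ whenever $0\le\varphi\le a$ and $|u|\le v$. Lemma IV.9, with tolerance $\eta a$, gives a pulse that succeeds from every $x\in\bar A$ with probability at least

$$p_a\triangleq|A_a|/|A|-\eta a=1-(S/|A|+\eta)a+o(a).$$

Speed up the pulse so that it lasts a time $t'$. In its original time scale, the control has size at most $vt'$. There are finitely many pulses, so Gronwall's inequality makes the effect of the control uniformly small as $t'\to0$. Fix $t'$ so small that a robot starting at any $x\in\bar A$ avoids $\bar G$ during the pulse, and ends with $\varphi\ge(1-\eta)a$ whenever $\Theta(x)\in A_a$.

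The wind now repeats the following period: an independent pulse, and then $b$ for time $T_a\triangleq(1-\eta)a/(V+2\eta)$. All its realizations lie in $\mathcal W(\ell,\theta)$ for one finite $\ell$.

The robot's position at the start of a period is independent of that period's pulse. If this position is in $\bar A$, then with conditional probability at least $p_a$ the robot avoids $\bar G$ and ends the period in $\bar A$. From any start in $A$ we obtain

$$\Pr\{T>t\}\ge p_a^{\,1+t/T_a}.$$

As $a\to0$, we have $p_a\to1$, and $-\ln p_a/T_a$ tends to the left side of (10). A small enough $a$ proves (ii).

(iii) Fix a smooth divergence-free field $W$, supported in the ball of radius $2$, that equals $(-x_1,x_2,0,\dots,0)$ on the unit ball. Let $\ell_W$ be its Lipschitz constant, and put $a=C_1\zeta$ and $\ell'=\ell/\ell_W$. For small $\zeta_0$, some ball of radius $3a$ in $\mathcal X$ misses the goals. Take its center as the origin. Use the wind $\ell'aW(x/a)$, and start the robots at $\pm(a/2,0,\dots,0)$.

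Without control, they are $\zeta$ apart at time $(\ln C_1)/\ell'$. Until then, and while a robot is in $\{|x|\le a\}$, its control displaces it by at most $C_1v/\ell'$. With $C_2=3C_1\ell_W$, this is at most $\zeta/3$. So both robots remain in that ball, and they collide. ∎

## V. Example

We give a closed-form example in place of simulations. Let $\mathcal X$ be a ball of radius $R$ centered at the origin, and $G$ the concentric ball of radius $R_0$. Then

$$\lambda=\frac{d\,v\,R_0^{d-1}}{R^d-R_0^d}.$$

The annulus attains this value in (2). Conversely, on the annulus the field

$$w(x)=-\frac\lambda d\,\big(R^d-|x|^d\big)\frac{x}{|x|^d}$$

has divergence $\lambda$ and norm at most $v$, and it vanishes on $\partial\mathcal X$. The divergence theorem gives $\lambda|A|\le v\operatorname{Per}(A)$ for every admissible $A$.

For a small goal, the worst-case time scale in incompressible winds is thus about $R^d/(dvR_0^{d-1})$, compared with $R/v$ in still air. The extremal feedback slows down far from the goal. By contrast, heading for the goal at full speed has divergence $-(d-1)v/|x|<0$. In the plane, a steady incompressible wind can cancel that command at one point and add a vortex around it. The point then becomes an attracting equilibrium outside the goal.

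## VI. Conclusion and Future Work

For Lipschitz winds tangent to the obstacles, a Cheeger constant determines how much compression small robots can tolerate and their best worst-case arrival rate. The dSAVE algorithm approaches that rate for fleets of any size, with no collision on any sample path. Local learning extends it to the optimal order of robot radius.

Three questions remain open. The first is how much learning improves arrival in steady winds. The second is whether radius of order $1/\ell$ is achievable without learning. The third is whether arrival can be guaranteed at the critical value $\theta=\lambda$.
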